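# When Robust GCV and Modified GCV Are Optimal for the Sobolev Error in Spline Smoothing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lukas, de Hoog and Anderssen bounded the asymptotic inefficiency of robust generalized cross-validation (RGCV) for the Sobolev risk of a smoothing spline, assuming that the bias follows a power law. We treat every regression function in the Sobolev space of order $m$ other than the polynomials of degree below $m$. The design is assumed regular, and the errors need a finite moment of some order above two. The results are stated in terms of a local exponent $p(\lambda)\in(1,2)$ of the bias as $\lambda\to0$. If this exponent converges, we find the exact limit in probability of the inefficiency. In general, its upper limit is determined up to constant factors by $\limsup p(\lambda)$. RGCV is asymptotically optimal if and only if $p(\lambda)$ tends to 1 or to one other value fixed by the robustness parameter $\gamma$. The same results hold for modified GCV with parameter $\rho$. For cubic splines and a smooth function whose second derivative is nonzero at an endpoint, the optimal parameters are $\gamma=9/25$ and $\rho=5/3$.

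*Key words:* asymptotic optimality, boundary effect, generalized cross-validation, regular variation, Sobolev error, spline smoothing

*Running headline:* Sobolev optimality of robust GCV

## 1 Introduction

Suppose that we observe

$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n\le1,$$

where $f$ lies in the Sobolev space $\mathcal W=\mathcal W^{m,2}[0,1]$, $m\ge1$. Write $|g|_m^2=\int_0^1(g^{(m)})^2dx$. The smoothing spline $f_\lambda$ minimizes $n^{-1}\sum(y_i-g(x_i))^2+\lambda|g|_m^2$ over $g\in\mathcal W$. Let $A(\lambda)$ be its smoothing matrix and put $\mu_k(\lambda)=n^{-1}\mathrm{tr}A^k(\lambda)$. Generalized cross-validation (GCV; Craven & Wahba, 1979) chooses $\lambda$ by minimizing

$$V(\lambda)=\frac{n^{-1}\|(I-A(\lambda))\boldsymbol y\|^2}{(1-\mu_1(\lambda))^2}.$$

Two variants guard against undersmoothing. Robust GCV (RGCV; Robinson & Moyeed, 1989; Lukas, 2006, 2008) and modified GCV (Cummins *et al.*, 2001; Kim & Gu, 2004) minimize, respectively,

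$$\overline V=[\gamma+(1-\gamma)\mu_2]V,\quad 0<\gamma\le1,\qquad\text{and}\qquad V_\rho=\Big(\frac{1-\mu_1}{1-\rho\mu_1}\Big)^2V,\quad\rho\ge1.$$

GCV is asymptotically optimal for the prediction error (Li, 1986), but that loss ignores the derivatives of the fit. We use the Sobolev error

$$W(\lambda)=\int_0^1(f_\lambda-f)^2dG+\kappa|f_\lambda-f|_m^2,$$

where $G$ is the limiting design distribution and $\kappa>0$ is fixed. The inefficiencies of a choice $\hat\lambda$ are

$$I_W(\hat\lambda)=\frac{W(\hat\lambda)}{\inf_{\lambda>0}W(\lambda)},\qquad I_{EW}(\hat\lambda)=\frac{EW(\hat\lambda)}{\inf_{\lambda>0}EW(\lambda)},$$

where $EW(\hat\lambda)$ is the risk function evaluated at $\hat\lambda$.

The closest earlier result is theorem 3 of Lukas *et al.* (2012). It gives an explicit bound $I_{EW}\le K_1(1+o_P(1))$ for RGCV, with equality under a further condition on the interpolation error of $f$. It assumes that the squared biases of $f_\lambda$ and $f_\lambda^{(m)}$ behave like $c\lambda^p$ and $c_1\lambda^{p-1}$ with $1<p<2$, and that the discrete and continuous Sobolev risks are equivalent. For deterministic designs it also needs more than $4m+1$ error moments, and it confines the search to $\lambda$ of order at least $n^{-4m/5}\log n$. The bound equals 1 at a value $\gamma^*$, which is evaluated for cubic splines with equally spaced points and power-law coefficients. Lukas *et al.* (2016) later obtained practical rules for $\gamma$ and $\rho$ by simulation.

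Other work on prediction-based criteria in stronger norms concerns rates. Wahba & Wang (1990) and Lukas (1993) showed that the rates are optimal for certain classes of functions that are not too smooth. Li & Werner (2020) proved minimax order optimality under source conditions.

We remove the power-law assumption. The design is assumed regular, the errors have a finite moment of some order above two, and $f\in\mathcal W$ is any function other than a polynomial of degree below $m$. The search covers $\lambda\ge n^{-2m}$, or all $\lambda>0$ if the spacings are at least $c/n$. Section 2 defines a local exponent $p(\lambda)$ of the bias and reduces the problem to a deterministic one. Section 3 gives the main theorem, which has three parts.

- When $p(\lambda)$ converges, both $I_W$ and $I_{EW}$ have an explicit limit. It agrees with the earlier bound in the power-law case.
- Whether or not $p(\lambda)$ converges, the upper limit of the inefficiency has the exact order $(2-\bar p)^{-(2m+1)/(4m+1)}$, where $\bar p=\limsup_{\lambda\to0}p(\lambda)$.
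- A necessary and sufficient condition on $f$ is given for the inefficiency to tend to 1.

Section 4 evaluates the exponent for smooth functions and shows how to estimate the optimal $\gamma$ when $p(\lambda)$ has a limit in $(1,2)$. All the stochastic results concern convergence in probability.

## 2 Local exponent of the bias and a deterministic approximation

Let $s=1/(2m)$, let $G_n$ be the empirical distribution function of the design, and put $\Delta_n=\sup|G_n-G|$.

**Assumption A1.** The errors are independent and identically distributed, with mean 0, variance $\sigma^2>0$ and $E|\varepsilon_i|^{2+\nu}<\infty$ for some $\nu>0$.

**Assumption A2.** $G$ has a continuous positive density on $[0,1]$, and $\Delta_n=O(n^{-1/2}\log n)$. For some $c_0>0$ and all large $n$, at least $c_0n$ of the $n$ equal subintervals of $[0,1]$ contain a design point.

**Assumption A3.** The function $f\in\mathcal W$ is not a polynomial of degree less than $m$.

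Assumption A2 covers both designs of Lukas *et al.* (2012). If $\Delta_n=O(1/n)$, each subinterval holds a bounded number of points. For a random sample from $G$, independent of the errors, A2 holds almost surely by the Dvoretzky–Kiefer–Wolfowitz and bounded differences inequalities, and we condition on the design.

Positive constants independent of $n$ and $\lambda$ are denoted by $c$ and $C$, and a dot denotes $\lambda\,d/d\lambda$. We write $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_G$ for the inner products of $L_2(G_n)$ and $L_2(G)$, and $(\cdot,\cdot)_m$ for the bilinear form of $|\cdot|_m^2$. Put $\|g\|_\lambda^2=\|g\|_G^2+\lambda|g|_m^2$.

Two classical facts are used. The first is the interpolation inequality

$$\lambda^{js}\|g^{(j)}\|_{L_2}\le C\|g\|_\lambda,\qquad 0\le j\le m,\quad0<\lambda\le1.\tag{1}$$

The second is Weyl's law (Birman & Solomjak, 1980). There is an orthonormal basis $\{\phi_i\}$ of $L_2(G)$, complete in $\mathcal W$, with $(\phi_i,\phi_j)_m=\zeta_i\delta_{ij}$, where $0=\zeta_1=\dots=\zeta_m<\zeta_{m+1}\le\cdots$ and

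$$\zeta_i\sim(i/\alpha)^{2m},\qquad\alpha=\pi^{-1}\int_0^1(G')^sdx.\tag{2}$$

Let $f_\lambda^\circ$ minimize $\|f-g\|_G^2+\lambda|g|_m^2$. With $\vartheta_i=\langle f,\phi_i\rangle_G$ and $\beta_i=\lambda\zeta_i/(1+\lambda\zeta_i)$, the limiting squared biases are

$$B(\lambda)=\|f^\circ_\lambda-f\|_G^2=\sum\vartheta_i^2\beta_i^2,\qquad B_1(\lambda)=|f^\circ_\lambda-f|_m^2=\sum\zeta_i\vartheta_i^2\beta_i^2.$$

**Definition 1.** Let $\Psi=B+\lambda B_1$. The local exponent of $f$ is $p(\lambda)=1+B(\lambda)/\Psi(\lambda)\in(1,2)$, and $\bar p=\limsup_{\lambda\to0}p(\lambda)$.

**Lemma 1.** *Under A2 and A3, the following hold.*

(i) *$0\le\dot B\le2B$ and $|\ddot B|\le4B$, and likewise for $B_1$. Also $\lambda\dot B_1=2B-\dot B$ and $\dot\Psi=\Psi+B$.*

(ii) *For $z\ge1$, $z^{-2}B(\lambda)\le B(\lambda/z)\le2z^{-2}B(\lambda)+\lambda B_1(\lambda)/(2z)$.*

(iii) *$c\min(\lambda,1)^2\le B\le\Psi\le\lambda|f|_m^2$ and $B\le CB_1$. As $\lambda\to0$, both $B_1$ and $\Psi/\lambda$ tend to 0.*

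*Proof.* For (i), differentiate termwise, using $\dot\beta_i=\beta_i(1-\beta_i)$ and $\lambda\zeta_i(1-\beta_i)=\beta_i$. For (ii), put $t=\lambda/z$. Then

$$\frac{\beta_i(t)^2}{\beta_i(\lambda)^2}=z^{-2}\frac{(1+\lambda\zeta_i)^2}{(1+t\zeta_i)^2},$$

which lies between $z^{-2}$ and $2z^{-2}+t\zeta_i/2$ because $(1+t\zeta_i)^2\ge\max(1,4t\zeta_i)$. Part (iii) follows from A3, $\zeta_{m+1}>0$, the identity $\Psi/\lambda=\sum\zeta_i\vartheta_i^2\beta_i$ and dominated convergence. ∎

By (i), $p(\lambda)=\dot\Psi/\Psi$, which explains the name. We also have $(\Psi/\lambda)'=B/\lambda^2$, so

$$\Psi(\lambda)=\lambda\int_0^\lambda B(t)t^{-2}dt.\tag{3}$$

Hence $B\sim c\lambda^p$ with $1<p\le2$ implies $p(\lambda)\to p$.

The exponent need not converge. Take $f=\sum_k\xi_k^{-3/4}\phi_{i_k}$, where $\xi_k=\zeta_{i_k}>0$ and $\xi_{k+1}/\xi_k\to\infty$. At $\lambda=z/\xi_k$ the $k$th term dominates both $B$ and $B_1$, so $p(z/\xi_k)\to1+1/(1+z)$ for every $z>0$.

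We now turn to the sample. Let $\{\psi_i\}$ be the Demmler–Reinsch basis of natural splines, with $\langle\psi_i,\psi_j\rangle_n=\delta_{ij}$, $(\psi_i,\psi_j)_m=\tau_i\delta_{ij}$ and $\tau_i$ nondecreasing. Put

$$a_i=(1+\lambda\tau_i)^{-1},\quad b_i=1-a_i,\quad\theta_i=\langle f,\psi_i\rangle_n,\quad e_i=n^{-1}\sum\nolimits_j\varepsilon_j\psi_i(x_j).$$

Then $f_\lambda=\sum a_i(\theta_i+e_i)\psi_i$, and the $e_i$ are uncorrelated with variance $\sigma^2/n$. If $f_{\rm int}=\sum\theta_i\psi_i$ is the interpolating spline, then $f-f_{\rm int}$ is orthogonal to every $\psi_i$ in both forms. Thus $\sum\tau_i\theta_i^2\le|f|_m^2$ and, for $\kappa\ge0$ and $w_i=1+\kappa\tau_i$,

$$\widetilde W_\kappa:=\|f_\lambda-f\|_n^2+\kappa|f_\lambda-f|_m^2=\sum w_i(a_ie_i-b_i\theta_i)^2+\kappa|f-f_{\rm int}|_m^2.\tag{4}$$

Write $D_\kappa=E\widetilde W_\kappa$, $b^2=\sum b_i^2\theta_i^2$ and $S^2=n^{-1}\sum\varepsilon_i^2$, so that $D_0=b^2+\sigma^2\mu_2$. Let $l_k=\int_0^\infty(1+t^{2m})^{-k}dt$, for which $l_2=(1-s)l_1$. Define

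$$v(\lambda)=\frac{\sigma^2\alpha l_2}{n\lambda^{s}},\qquad v_1(\lambda)=\frac{s}{1-s}\frac{v(\lambda)}\lambda,\qquad T_n=\gamma B+v,\qquad R_n=B_1+v_1.$$

The search interval is $J_n=[n^{-2m},\infty]$, where $f_\infty$ is the least squares polynomial. The proofs also use $\Lambda_n=[n^{-4m/5},1]$. The design is called *separated* if $\min(x_{i+1}-x_i)\ge c/n$.

**Lemma 2.** *Under A2, the following hold for large $n$.*

(i) *For $g,h\in\mathcal W$ and $\lambda\le1$,*
$$|\langle g,h\rangle_n-\langle g,h\rangle_G|\le\Delta_n\int_0^1|(gh)'|dx\le C\Delta_n\lambda^{-s}\|g\|_\lambda\|h\|_\lambda.$$

(ii) *$\tau_i\ge ci^{2m}$ for $m<i\le n$, and $\tau_i\le Ci^{2m}$ for $i\le c_0n/18$. For a separated design, also $\tau_n\le Cn^{2m}$.*

(iii) *$\sum a_i\asymp\sum a_i^2\asymp\sum a_ib_i\asymp\lambda^{-s}$ for $n^{-2m}\le\lambda\le1$.*

(iv) *$\lambda^s\sum a_i^k\to\alpha l_k$ for $k=1,2$, uniformly for $n^{-4m/5}\le\lambda\le n^{-1/4}$.*

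**Lemma 3.** *Under A1–A3, uniformly on $J_n$, $\widetilde W_\kappa=D_\kappa(1+o_P(1))$ for each $\kappa\ge0$, and*

$$V-S^2=\frac{D_0-\sigma^2\mu_1^2+o_P(D_0)}{(1-\mu_1)^2}.\tag{5}$$

**Lemma 4.** *Under A1–A3, uniformly on $\Lambda_n$,*

$$b^2=B+o(T_n),\quad\sigma^2\mu_2=v+o(T_n),\quad\sigma^2\mu_1=\frac v{1-s}+o(T_n),\quad E|f_\lambda-f|_m^2\sim R_n.$$

These lemmas and the next theorem are proved in the Appendix. The general plan follows Li (1986), Nychka (1990) and Lukas (2008). Eigenvalue estimates like those of lemma 2 are classical (Speckman, 1985), and the comparison with a continuous smoother follows Cox (1988). Here the approximations must hold without any assumption on the shape of $B$.

Let $\hat\lambda_\gamma$ be any minimizer of $\overline V$ over $J_n$. Let $\hat\lambda_{V_\rho}$ be any minimizer of $V_\rho$ over $\{\lambda\in J_n:\rho\mu_1<1\}$, and associate with $\rho$ the value of $\gamma$ given by

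$$\gamma^{-1}=1+\frac{4m(\rho-1)}{2m-1}.\tag{6}$$

Put $\mathcal I_n(\lambda)=R_n(\lambda)/\inf R_n$.

**Theorem 1.** *Assume A1–A3.*

(i) *For $\hat\lambda=\hat\lambda_\gamma$ or $\hat\lambda_{V_\rho}$, we have $P(\hat\lambda\in\Lambda_n)\to1$ and $T_n(\hat\lambda)/\inf T_n\to1$ in probability. For a separated design, $J_n$ may be replaced by $(0,\infty]$.*

(ii) *Let $\tilde\lambda\to0$ in probability, with $P(\tilde\lambda\in\Lambda_n)\to1$. With probability tending to 1, both $I_W(\tilde\lambda)$ and $I_{EW}(\tilde\lambda)$ are at least $c\,\mathcal I_n(\tilde\lambda)$. If $\bar p<2$, both equal $\mathcal I_n(\tilde\lambda)(1+o_P(1))$.*

## 3 Asymptotic inefficiency of RGCV for the Sobolev error

For $1<p<2$, define

$$\gamma^*(p)=\frac{2m-1}{2m+1}\cdot\frac{2-p}{p},\qquad u=\frac{2m(p-1)}{2mp+1},$$

$$K(\gamma,p)=(1-u)\Big(\frac{\gamma}{\gamma^*(p)}\Big)^{-u}+u\Big(\frac{\gamma}{\gamma^*(p)}\Big)^{1-u}.\tag{7}$$

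Set $K(\gamma,1)=1$ and $K(\gamma,2)=\infty$. For $1<p<2$, the arithmetic–geometric mean inequality gives $K\ge1$, with equality only at $\gamma=\gamma^*(p)$. Solving this equation for $p$ gives

$$p_\gamma=\frac{2(2m-1)}{2m-1+(2m+1)\gamma}.$$

**Theorem 2.** *Assume A1–A3, fix $\gamma\in(0,1]$ and $\kappa>0$, and let $I_n$ be either $I_W(\hat\lambda_\gamma)$ or $I_{EW}(\hat\lambda_\gamma)$. Put $\omega=(2m+1)/(4m+1)$.*

(a) *If $p(\lambda)\to p\in[1,2]$ as $\lambda\to0$, then $I_n\to K(\gamma,p)$ in probability.*

(b) *There are constants $c,C>0$, depending only on $m$ and $\gamma$, such that if $\bar p<2$, then*
$$P\{I_n\le C(2-\bar p)^{-\omega}\}\to1,$$
*and, along a subsequence,*
$$P\{I_n\ge c(2-\bar p)^{-\omega}\}\to1.$$
*If $\bar p=2$, then $I_n\to\infty$ in probability along a subsequence. In particular, $I_n=O_P(1)$ if and only if $\bar p<2$.*

(c) *$I_n\to1$ in probability if and only if $p(\lambda)\to1$ or $p(\lambda)\to p_\gamma$ as $\lambda\to0$.*

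The proof is in the Appendix. It uses the criterion only through theorem 1, which gives the following.

**Corollary 1.** *Under A1–A3, theorem 2 holds for $\hat\lambda_{V_\rho}$, with $\gamma$ given by (6). For a separated design, it holds for both criteria with no lower limit on $\lambda$.*

Part (a) covers the power-law case. By lemma 4, $b^2(\lambda)\to B(\lambda)$ for each fixed $\lambda\le1$. So if $b^2\sim c\lambda^p$, with $1<p<2$, along all sufficiently slow sequences $\lambda\to0$, then $B\sim c\lambda^p$ and $p(\lambda)\to p$. Expression (7) is then the bound $K_1$ of Lukas *et al.* (2012) with $c_1/c=(2-p)/(p-1)$. It is now an exact limit, for the error as well as the risk, and their conditions on the derivative bias, the discrete risk and the interpolation error are not needed.

Parts (b) and (c) assume nothing about the form of the bias. The condition $\bar p<2$ says that $B=O(\lambda B_1)$. Conditions of a similar type appear in the analysis of the quasi-optimality rule by Kindermann & Neubauer (2008).

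Part (c) shows that convergence of $p(\lambda)$ is necessary for optimality. If it fails, then no fixed $\gamma$ or $\rho$ is optimal. Also, $p_\gamma\le1$ when $\gamma\ge(2m-1)/(2m+1)$. For these values, which include ordinary GCV, optimality holds exactly when $p(\lambda)\to1$.

## 4 Optimal values of the parameters

For smooth $f$, the bias is dominated by boundary effects. This was shown for cubic splines by Rice & Rosenblatt (1983); see also Utreras (1988). The next theorem gives the form of this fact that we need, for general $m$ and $G$, and combines it with theorem 2.

**Theorem 3.** *Assume A1–A3. Suppose that $f\in\mathcal W^{m+j+1,2}[0,1]$ for some $0\le j<m$, that $f^{(m+l)}$ vanishes at both endpoints for $0\le l<j$, and that $f^{(m+j)}$ is nonzero at one endpoint at least. Then $p(\lambda)\to1+(2j+1)/(2m)$, and RGCV is asymptotically optimal for the Sobolev error if and only if*

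$$\gamma=\frac{2m-1}{2m+1}\cdot\frac{2m-2j-1}{2m+2j+1}.$$

*If instead $f\in\mathcal W^{2m,2}[0,1]$ and $f^{(m)},\dots,f^{(2m-1)}$ all vanish at both endpoints, then $p(\lambda)\to2$ and $I_n\to\infty$ in probability for every fixed $\gamma$.*

The proof is in the Appendix. In the usual case $j=0$, the optimal parameters are

$$\gamma=\Big(\frac{2m-1}{2m+1}\Big)^2,\qquad\rho=\frac{2m+1}{2m-1},$$

whatever the values of $\sigma$, $G$ and $\kappa$. For cubic splines they are $9/25$ and $5/3$. These lie in the intervals $[0.2,0.4]$ and $[1.5,2.5]$ recommended by Lukas *et al.* (2012). Table 1 gives some values of (7).

*Table 1: Limiting Sobolev inefficiency for cubic splines*

| $\gamma$ | 0.2 | 0.3 | 0.36 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\rho$ | 2.5 | 1.875 | 5/3 | 1.375 | 1 |
| $j=0$ ($p=5/4$) | 1.021 | 1.002 | 1 | 1.008 | 1.093 |
| $j=1$ ($p=7/4$) | 1.092 | 1.211 | 1.284 | 1.452 | 1.990 |

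When the exponent is unknown, it can be estimated from two RGCV fits. Put

$$\hat p=\frac{\log2}{\log(\hat\lambda_{1/2}/\hat\lambda_1)}-\frac1{2m}.$$

Let $\hat\gamma=\gamma^*(\hat p)$ if $\hat p$ is defined and lies in $(1,2)$, and let $\hat\gamma=1$ otherwise.

**Corollary 2.** *If A1–A3 hold and $p(\lambda)\to p\in(1,2)$, then $I_W(\hat\lambda_{\hat\gamma})$ and $I_{EW}(\hat\lambda_{\hat\gamma})$ tend to 1 in probability.*

*Proof.* The proof of theorem 2(a) gives a sequence $\ell_n$, independent of $\gamma$, such that $\hat\lambda_\gamma/\ell_n\to z_\gamma=(s/(\gamma p))^{1/(p+s)}$ in probability. Hence $\hat p\to p$ and $\hat\gamma\to\gamma^*=\gamma^*(p)$.

For $\gamma<\gamma'$, the RGCV score with $\gamma$ divided by the score with $\gamma'$ is strictly decreasing in $\lambda$, so $\hat\lambda_\gamma\ge\hat\lambda_{\gamma'}$. For each small $\eta>0$, therefore, $\hat\lambda_{\hat\gamma}$ lies between $\hat\lambda_{\gamma^*+\eta}$ and $\hat\lambda_{\gamma^*-\eta}$ with probability tending to 1. It follows that $\hat\lambda_{\hat\gamma}/\ell_n\to z_{\gamma^*}$. This is the minimizer of the second limit in (14), so theorem 1(ii) gives the result. ∎

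## 5 Appendix

### Proof of lemma 2

(i) Integration by parts gives $\langle g,h\rangle_n-\langle g,h\rangle_G=-\int(G_n-G)(gh)'dx$. Now apply (1).

(ii) The $\tau_i$ are the min–max values of $|g|_m^2/\|g\|_n^2$ over $\mathcal W$. For an integer $N\le n$, divide $[0,1]$ into at most $2N$ intervals, each of length at most $1/N$ and each holding at most $2n/N$ design points. Suppose that $g,\dots,g^{(m-1)}$ vanish at the left end of every interval. On each interval, Taylor's formula bounds $g^2$ by $N^{1-2m}$ times the integral of $(g^{(m)})^2$ over that interval. Thus $\|g\|_n^2\le2N^{-2m}|g|_m^2$ on a subspace of codimension at most $2mN$, and $\tau_{2mN+1}\ge N^{2m}/2$. A single interval gives $\tau_{m+1}\ge1$. This proves the lower bound.

For the upper bound, select one point from each occupied subinterval in A2, and divide $[0,1]$ into $N\le n$ equal blocks. Each block holds at most $3n/N$ selected points, so at least $c_0N/6$ blocks hold $c_0n/(2N)$ or more. At least $c_0N/18$ of these blocks carry disjointly supported smooth bumps, each equal to 1 on its block and with $|\cdot|_m^2\le CN^{2m-1}$. On their span, $|g|_m^2\le CN^{2m}\|g\|_n^2$. Take $N=\lceil18i/c_0\rceil$. For a separated design, one bump at each design point gives $\tau_n\le Cn^{2m}$.

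(iii) The upper bounds follow from $\tau_i\ge ci^{2m}$. For the lower bounds, sum over $m<i\le c_0\lambda^{-s}/18$, where $a_i\ge c$ and $b_i\ge c\lambda i^{2m}$. If $c_0\lambda^{-s}/18<2m+2$, the single term $i=m+1$ suffices.

(iv) The $a_i$ are the max–min values of $\|g\|_n^2/(\|g\|_n^2+\lambda|g|_m^2)$. Replacing $\|g\|_n$ by $\|g\|_G$ gives the values $(1+\lambda\zeta_i)^{-1}$. By (i), the two differ by $O(\Delta_n\lambda^{-s})=o(1)$. Along any sequence $\lambda$ in the stated range, (2) therefore gives $a_{\lceil t\lambda^{-s}\rceil}\to(1+(t/\alpha)^{2m})^{-1}$ for each $t>0$. By (ii), these functions are bounded by $C/(1+t^{2m})$. Integrate their $k$th powers in $t$ and use dominated convergence. ∎

### Proof of lemma 3

*Quadratic terms.* As in Kneip (1994), ordered weights are reduced to nested projections. We may assume $\nu\le2$; put $r=1+\nu/2$. Let

$$Y_k=\sum_{i\le k}(ne_i^2-\sigma^2)=\boldsymbol\varepsilon^TP_k\boldsymbol\varepsilon-k\sigma^2,$$

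where $P_k$ is an orthogonal projection of rank $k$. The off-diagonal part of this form has variance at most $2\sigma^4k$. For the diagonal part, use the inequality $E|\sum X_j|^r\le2\sum E|X_j|^r$ for independent centred variables and $1\le r\le2$ (von Bahr & Esseen, 1965). Together these give $E|Y_k|^r\le Ck$.

Choose an integer $M>(r+1)/(r-1)$ and put $k_j=\min(j^M,n)$. Then $\sum_jj^{-r(M-1)}E|Y_{k_j}|^r\le C$, so $\max_j|Y_{k_j}|/j^{M-1}=O_P(1)$. Since $Y_k+k\sigma^2$ is nondecreasing and $k_{j+1}-k_j\le Cj^{M-1}$, we obtain $Z_n:=\max_k|Y_k|/k^{1-\delta}=O_P(1)$ with $\delta=1/M$. Summation by parts and Hölder's inequality now give

$$\Big|\sum\eta_i(ne_i^2-\sigma^2)\Big|\le Z_n\Big(\sum\eta_i\Big)^{1-\delta}\quad\text{whenever }1\ge\eta_1\ge\dots\ge\eta_n\ge0.\tag{8}$$

The sum $\sum_{i>m}\theta_i^2$ converges to the squared $L_2(G)$ distance from $f$ to the polynomials of degree below $m$, which is positive. Hence $b^2\ge c\min(\lambda,1)^2$. Put $H=nD_\kappa/(1+\kappa/\lambda)$. By lemma 2(iii), $H\ge c(n\lambda^3+\lambda^{-s})$ for $n^{-2m}\le\lambda\le1$, while $H\ge cn$ for $\lambda\ge1$. Therefore

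$$H\ge c\max\{\mathrm{tr}A,\ n^{1/(6m+1)}\}\quad\text{on }J_n.\tag{9}$$

Since $w_ia_i^2=a_i^2+(\kappa/\lambda)(a_i-a_i^2)$, (8) and (9) give

$$\Big|\sum w_ia_i^2(e_i^2-\sigma^2/n)\Big|\le CZ_nD_\kappa H^{-\delta}=o_P(D_\kappa).$$

In the same way, $\sum(2a_i-a_i^2)(e_i^2-\sigma^2/n)=o_P(D_0)$.

*Linear terms.* Let $X(\lambda)=\sum\eta_i(\lambda)\theta_ie_i$, where either $\eta_i=w_ia_ib_i$, or $\kappa=0$ and $\eta_i=b_i^2$. In both cases $|\dot\eta_i|\le2w_ia_ib_i$. Also $w_ia_i\le1+\kappa/\lambda$, and $a_i\le C\min(1,1/\lambda)$ for $i>m$. Thus

$$EX^2\le CD_\kappa^2/H,\qquad E\dot X^2\le C\min(1,1/\lambda)D_\kappa^2/H.$$

Let $\lambda_0$ minimize $D_\kappa$ on $J_n$. The bias part of $D_\kappa$ is nondecreasing and the variance part is nonincreasing, so $D_\kappa(t)\le2D_\kappa(\lambda)$ for $t$ between $\lambda_0$ and $\lambda$. Consequently

$$\sup_{J_n}\frac{|X|}{D_\kappa}\le\frac{|X(\lambda_0)|}{D_\kappa(\lambda_0)}+2\int_{J_n}\frac{|\dot X(t)|}{D_\kappa(t)}\frac{dt}t.$$

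By (9), the right-hand side has expectation $O(n^{-1/(12m+2)}\log n)$.

Expanding (4) now proves the first assertion. The numerator of $V$ is

$$\sum b_i^2(\theta_i+e_i)^2=S^2+D_0-2\sigma^2\mu_1+o_P(D_0).$$

Subtract $S^2(1-\mu_1)^2$, and use $S^2=\sigma^2+o_P(1)$ and $\mu_1\le CD_0$, to get (5). ∎

### Proof of lemma 4

Put $r=f_\lambda^\circ-f$ and $d=Ef_\lambda-f_\lambda^\circ$, so that $\|r\|_\lambda^2=\Psi\le C\lambda$. Subtracting the normal equations for $Ef_\lambda$ and $f_\lambda^\circ$, tested against $d$, gives

$$\|d\|_n^2+\lambda|d|_m^2=\langle r,d\rangle_G-\langle r,d\rangle_n.$$

Let $\xi=\Delta_n\lambda^{1/2-s}$. On $\Lambda_n$ we have $\Delta_n\lambda^{-s}\to0$. By lemma 2(i), the left-hand side is at least $\|d\|_\lambda^2/2$, and the right-hand side is at most $C\xi\|d\|_\lambda$. Hence

$$\|d\|_n^2+\lambda|d|_m^2\le C\xi^2.\tag{10}$$

By lemma 2(i) and (1), we also have

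$$\big|\|r\|_n^2-B\big|\le2\Delta_n\|r\|_{L_2}\|r'\|_{L_2}\le C\xi B^{1/2}.\tag{11}$$

If $\lambda\le n^{-1/4}$, then $\xi^2/v\le C\lambda^{1-s}\log^2n\to0$. If $\lambda\ge n^{-1/4}$, then $\xi^2/\lambda\le C(n\lambda)^{-1}\log^2n=o(\lambda^2)$. With lemma 1(iii), this shows that $\xi^2=o(T_n)$ and $\xi^2/\lambda=o(R_n)$ throughout $\Lambda_n$. So (10) and (11) give $b^2=B+o(T_n)$ and $|Ef_\lambda-f|_m^2=B_1+o(R_n)$.

The variance part of $E|f_\lambda-f|_m^2$ is $\sigma^2(\mu_1-\mu_2)/\lambda$. For $\lambda\le n^{-1/4}$, lemma 2(iv) gives

$$\sigma^2\mu_2\sim v,\qquad\sigma^2\mu_1\sim v/(1-s),\qquad\sigma^2(\mu_1-\mu_2)/\lambda\sim v_1.$$

For $\lambda\ge n^{-1/4}$, all six of these quantities are $O(n^{-1}\lambda^{-3/2})=o(\lambda^2)$, and so are negligible compared with $B$ and $B_1$. ∎

### Proof of theorem 1

(i) Let $F$ be $\overline V/\gamma$ or $V_\rho$, so that $F\ge V$. By lemma 2(iii), we can fix $C_1\ge1$ such that $\mu_1^2\le\mu_2/2$ for $\lambda\ge C_1n^{-2m}$. On this range, (5) gives $V-S^2\ge D_0/3$ with probability tending to 1.

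Next let $\lambda\le C_1n^{-2m}$, and assume that $\lambda\in J_n$ or that the design is separated. Lemma 2(ii) gives $1-\mu_1\ge c\lambda n^{2m}$. The numbers $\tilde b_i=b_i/(1-\mu_1)$ are therefore nondecreasing, have mean 1, and satisfy $\tilde b_i\le C\min(1,\tau_in^{-2m})$. In particular $\tilde b_i\le1/2$ for $i\le cn$, so $n^{-1}\sum\tilde b_i^2\ge1+c$. Also $\sum\tilde b_i^2\theta_i^2\le Cn^{-2m}|f|_m^2$. Apply (8) with $\eta_i=1$ and with $\eta_i=1-\tilde b_i^2/C^2$ to obtain

$$V=\sum\tilde b_i^2(\theta_i+e_i)^2\ge\sigma^2(1+c)+o_P(1)$$

uniformly on this range.

Put $t_n=n^{-2m/(2m+1)}$ and $\mathcal E_n=\{\lambda\in J_n:D_0\le t_n\log n\}$. We have shown that $F-S^2\ge ct_n\log n$ outside $\mathcal E_n$, with probability tending to 1. Outside $\Lambda_n$, both $D_0$ and $T_n$ are at least $cn^{-3/5}$, while $\inf T_n\le T_n(t_n)=O(t_n)$. By lemma 4, for large $n$ the set $\mathcal E_n$ lies in $\Lambda_n$ and contains the minimizers of $T_n$.

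On $\mathcal E_n$ we have $\mu_1\to0$, so (5) gives

$$\overline V/\gamma-S^2=(b^2+\gamma^{-1}\sigma^2\mu_2)(1+o_P(1)),$$

$$V_\rho-S^2=(b^2+\sigma^2\mu_2+2(\rho-1)\sigma^2\mu_1)(1+o_P(1)).$$

By lemma 4 and (6), both expressions equal $\gamma^{-1}T_n(1+o_P(1))$. This proves (i).

(ii) Lemma 2(i) with $\lambda=1$ shows that $W=\widetilde W_\kappa(1+O(\Delta_n))$ uniformly. By lemmas 3 and 4, both $W$ and $EW$ equal $(B+v+\kappa R_n)(1+o_P(1))$ on $\Lambda_n$. At $\lambda=n^{-1/4}$ this tends to 0.

For $\lambda\ge1$, both $W$ and $EW$ are at least $c$ with probability tending to 1, by lemma 3. For $\lambda\le n^{-4m/5}$, use

$$|f_\lambda-f|_m\ge\Big(\sum\tau_ia_i^2e_i^2\Big)^{1/2}-2|f|_m.$$

The sum is nonincreasing in $\lambda$. At $\lambda=n^{-4m/5}$, (8) and lemma 2(iv) show that it equals $v_1(1+o_P(1))$ and has mean $v_1(1+o(1))$, where $v_1\ge cn^{1/5}$. Hence the infima of $W$ and $EW$ may be taken over $\Lambda_n$. The same is true of $R_n$.

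Finally, $B+v\le CR_n$ on $(0,1]$, which gives the lower bound. If $\bar p<2$, then $B+v\le C\lambda R_n$ for small $\lambda$. Since $\tilde\lambda$ and the minimizers of $R_n$ tend to 0, the last assertion follows. ∎

### Proof of theorem 2

Call a deterministic sequence $\lambda_n$ *admissible* if $T_n(\lambda_n)/\inf T_n\to1$. By theorem 1(i), there are $\eta_n\to0$ such that $T_n(\hat\lambda_\gamma)\le(1+\eta_n)\inf T_n$ with probability tending to 1. An asymptotic bound on $\mathcal I_n(\lambda_n)$ that holds for all admissible sequences therefore holds in probability for $\mathcal I_n(\hat\lambda_\gamma)$. By theorem 1(ii), it suffices to prove (a) and (b) for admissible sequences.

Such sequences tend to 0, as do the minimizers of $R_n$. For $F=T_n$ or $R_n$, we have $|\dot F|\le2F$ and $|\ddot F|\le4F$. Taylor's formula in $\log\lambda$ then shows that $F(\lambda_n)/\inf F\to1$ implies $\dot F(\lambda_n)=o(F(\lambda_n))$. In particular, at an admissible $\lambda_n$,

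$$\gamma\dot B-sv=o(\gamma B+v),\qquad\text{and hence}\qquad v\le CB,\tag{12}$$

where $C$ depends only on $m$. Lemma 1(i) gives $B_1'\le2B/\lambda^2$, so

$$B_1(\lambda_n)\le B_1(\lambda)+2B(\lambda_n)/\lambda\qquad\text{for }\lambda\le\lambda_n.\tag{13}$$

Put $\Pi=B/(\lambda B_1)$, and note that $1+\Pi(\lambda)=1/(2-p(\lambda))$.

*Part (a), $1<p\le2$.* Since $\dot\Psi/\Psi\to p$, we have $\Psi(z\lambda)/\Psi(\lambda)\to z^p$ locally uniformly in $z>0$. Also $B/\Psi\to p-1$ and $\lambda B_1/\Psi\to2-p$. Define $\ell_n$ by $B(\ell_n)=v(\ell_n)$. Then $\ell_n\to0$ and, locally uniformly,

$$\frac{T_n(z\ell_n)}{B(\ell_n)}\to\gamma z^p+z^{-s},\qquad\frac{\ell_nR_n(z\ell_n)}{B(\ell_n)}\to\frac{2-p}{p-1}z^{p-1}+\frac s{1-s}z^{-1-s}.\tag{14}$$

Each term of $T_n$ and $R_n$ is monotone, so the behaviour outside a compact range of $z$ is controlled by the values at its ends. It follows that $\lambda_n/\ell_n\to z_\gamma$, where $z_\gamma^{p+s}=s/(\gamma p)$.

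If $p=2$, the second limit has infimum 0, and $\mathcal I_n(\lambda_n)\to\infty$. If $p<2$, it is minimized at $z_*$, where

$$z_*^{p+s}=\frac{s(1+s)}{(1-s)(2-p)}.$$

At $z_*$ its two terms are in the ratio $(1-u):u$, since $u=(p-1)/(p+s)$. As $(z_*/z_\gamma)^{p+s}=\gamma/\gamma^*(p)$, the ratio of its values at $z_\gamma$ and $z_*$ is (7).

*Part (a), $p=1$.* Here $\Pi\to0$, so (12) gives $R_n(\lambda_n)\sim B_1(\lambda_n)$. For $\lambda\ge\lambda_n$ we have $R_n(\lambda)\ge B_1(\lambda_n)$. For $\lambda<\lambda_n$ and any $M\ge1$,

$$\gamma B(\lambda_n)\le2T_n(M\lambda)\le2\gamma M^2B(\lambda)+2M^{-s}v(\lambda).$$

Choose $M$ so that $4(1-s)M^{-s}\le\gamma s$. Then (13) gives

$$B_1(\lambda_n)\le(1+4M^2\Pi(\lambda))B_1(\lambda)+v_1(\lambda)\le(1+o(1))R_n(\lambda),$$

uniformly for $\lambda<\lambda_n$. Hence $\mathcal I_n(\lambda_n)\to1$.

*Part (b), upper bound.* In this part, constants depend only on $m$ and $\gamma$. Let $\lambda$ minimize $R_n$.

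We first show that $B_1(\lambda_n)\le CR_n(\lambda)$. If $\lambda\ge\lambda_n/2$, then $B_1(\lambda_n)\le4B_1(\lambda)$. Otherwise, $\beta_i(\lambda)\le\frac34\beta_i(\lambda_n)$ whenever $\lambda\zeta_i\le1$, and separating these indices from the rest gives

$$B(\lambda)\le\tfrac9{16}B(\lambda_n)+\lambda B_1(\lambda).$$

For large $n$ we have $\gamma B(\lambda_n)\le\frac43T_n(\lambda)$. Combining the two inequalities gives $B(\lambda_n)\le C\lambda R_n(\lambda)$, and the claim follows from (13).

For the variance, put $z=\lambda/\lambda_n$, so that $v_1(\lambda_n)=z^{1+s}v_1(\lambda)$. If $z\ge1$, then (12) and lemma 1(ii) also give

$$v_1(\lambda_n)\le CB(\lambda_n)/\lambda_n\le C(1+\Pi(\lambda)/z)B_1(\lambda).$$

Use the first relation when $z^{2+s}\le1+\Pi(\lambda)$, and the second otherwise. Since $\omega=(1+s)/(2+s)$, we obtain $v_1(\lambda_n)\le C(1+\Pi(\lambda))^\omega R_n(\lambda)$. As $\lambda\to0$, this proves the upper bound.

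*Part (b), lower bound.* Put $\overline\Pi=\limsup_{\lambda\to0}\Pi(\lambda)$ and $z_0=2/\sqrt\gamma$. Fix $z>z_0$ with $z^{2+s}<\overline\Pi$, and choose $t=t_k\to0$ with $\Pi(t)\ge z^{2+s}$. Choose $n=n_k\to\infty$ so that $v(t/z)\sim z^{-2}B(t)$. This subsequence does not depend on the admissible sequence.

Lemma 1(ii) gives $B(t/z)\le\frac52z^{-2}B(t)$. Hence, for large $k$,

$$\gamma B(\lambda_n)\le(1+o(1))T_n(t/z)\le4z^{-2}B(t).$$

On the other hand, $B(\lambda_n)\ge\min(1,\lambda_n/t)^2B(t)$, so $\lambda_n\le z_0t/z$. Therefore

$$R_n(\lambda_n)\ge z_0^{-1-s}v_1(t/z)\sim\frac{s\,z_0^{-1-s}}{1-s}\cdot\frac{B(t)}{zt},\qquad R_n(t)\le\frac{1+o(1)}{1-s}\cdot\frac{B(t)}{z^{2+s}t}.$$

This gives $\liminf_k\mathcal I_{n_k}(\lambda_{n_k})\ge s(z/z_0)^{1+s}$.

If $2z_0^{2+s}<\overline\Pi<\infty$, take $z^{2+s}=\overline\Pi/2$. For smaller $\overline\Pi$, the required bound follows from $\mathcal I_n\ge1$. If $\overline\Pi=\infty$, then $z$ is arbitrary, and a diagonal subsequence gives divergence.

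*Part (c).* Sufficiency follows from (a). Conversely, suppose that $I_n\to1$ in probability. Then $\bar p<2$ by (b), so $\mathcal I_n(\hat\lambda_\gamma)\to1$ in probability. By choosing one suitable outcome for each $n$, we obtain an admissible sequence with $\mathcal I_n(\lambda_n)\to1$.

Put $\Gamma=\gamma(1+s)/(1-s)$, so that $p_\gamma=2/(1+\Gamma)$. By (12), both $T_n$ and $\lambda R_n$ are $O(\Psi)$ at $\lambda_n$. The relations $\dot T_n=o(T_n)$ and $\dot R_n=o(R_n)$ thus become

$$\gamma\dot B=sv+o(\Psi),\qquad2B-\dot B=\frac{s(1+s)}{1-s}v+o(\Psi).$$

Solving them gives

$$\dot B=p_\gamma B+o(\Psi),\qquad2\gamma B=s(1+\Gamma)v+o(\Psi)\qquad\text{at }\lambda=\lambda_n.\tag{15}$$

We claim that $\Theta=(\dot B-p_\gamma B)/\Psi$ tends to 0 as $\lambda\to0$ without restriction. The difficulty is that the sequence $\lambda_n$ may jump over long ranges.

Take any $t_k\to0$, and let $n=n_k$ be the largest index with $\lambda_n\ge t_k$. Put $\lambda_-=\lambda_{n+1}$, $\lambda_+=\lambda_n$ and $z=\lambda_+/\lambda_-$, so that $\lambda_-<t_k\le\lambda_+$. After passing to a subsequence, either $z\to1$ or $z\ge1+\eta$ for some $\eta>0$. In the first case $\Theta(t_k)\to0$ by (15), because $\dot\Theta$ is bounded by lemma 1(i).

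Consider the second case, and let the subscript $-$ denote values at $\lambda_-$. The ratios $T_n/T_{n+1}$ and $R_n/R_{n+1}$ tend to 1 uniformly. Hence both $\lambda_-$ and $\lambda_+$ minimize $T_n$ and $R_n$ up to a factor $1+o(1)$. For $T_n$, this gives

$$\gamma B(y\lambda_-)\ge\gamma B_-+v_-(1-y^{-s})-o(\Psi_-)\tag{16}$$

uniformly in $y\ge1$, with equality up to $o(\Psi_-)$ at $y=z$.

Put $F_0=\int_1^zy^{-2}dy$ and $F_1=\int_1^zy^{-2-s}dy$, and let $Q=\gamma\lambda_-[B_1(\lambda_+)-B_1(\lambda_-)]$. By (3),

$$Q=\gamma\Big[\int_1^zB(y\lambda_-)y^{-2}dy-\frac{B(\lambda_+)}z+B_-\Big].$$

Insert (16), note that $(1-z^{-s})/z=(1+s)F_1-F_0$, and then use (15). This yields

$$\begin{aligned}Q&\ge2\gamma B_-F_0+v_-[2F_0-(2+s)F_1]-o(\Psi_-)\\&=v_-[(2+s+s\Gamma)F_0-(2+s)F_1]-o(\Psi_-).\end{aligned}$$

But $R_n(\lambda_+)\sim R_n(\lambda_-)$ gives $Q=s\Gamma F_1v_-+o(\Psi_-)$. Subtracting,

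$$(2+s+s\Gamma)(F_0-F_1)v_-\le o(\Psi_-).$$

Since $z\ge1+\eta$, the difference $F_0-F_1$ is bounded away from 0. Hence $v_-=o(\Psi_-)$, and then $B_-=o(\Psi_-)$ by (15). Consequently

$$\gamma B(t_k)\le T_n(\lambda_+)\sim T_n(\lambda_-)=o(\Psi_-)=o(\Psi(t_k)).$$

As $|\Theta|\le4B/\Psi$, we again have $\Theta(t_k)\to0$. This proves the claim.

Differentiating $p(\lambda)=1+B/\Psi$ and using $\dot\Psi=\Psi+B$ gives

$$\dot p(\lambda)=(p(\lambda)-1)(p_\gamma-p(\lambda))+\Theta(\lambda).\tag{17}$$

Fix a level $q\in(1,2)$ with $q\ne p_\gamma$. For small $\lambda$, (17) shows that $\dot p$ has a fixed nonzero sign whenever $p(\lambda)=q$. So $p(\lambda)$ crosses this level at most once near 0. It follows that $p(\lambda)$ has a limit $p$ as $\lambda\to0$. Then $\dot p(\lambda)\to(p-1)(p_\gamma-p)$, and this limit must be 0 because $p(\lambda)$ is bounded. Hence $p=1$ or $p=p_\gamma$. ∎

### Proof of theorem 3

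The function $r=f_\lambda^\circ-f$ satisfies $\langle r,g\rangle_G+\lambda(r,g)_m=-\lambda(f,g)_m$ for all $g\in\mathcal W$. Therefore

$$\Psi(\lambda)=\lambda^2\sup\{(f,g)_m^2:\|g\|_\lambda\le1\}.\tag{18}$$

Put $k=m-1-j$ and $h=\lambda^s$. Integrating by parts $j+1$ times,

$$(f,g)_m=(-1)^j\big[f^{(m+j)}g^{(k)}\big]_0^1-(-1)^j\int_0^1f^{(m+j+1)}g^{(k)}dx.$$

By (1), the integral is $O(h^{-k})\|g\|_\lambda$. For $t=0,1$, define

$$M_t=\sup\Big\{\varphi^{(k)}(0)^2:\int_0^\infty\big[G'(t)\varphi^2+(\varphi^{(m)})^2\big]dy\le1\Big\}.$$

These numbers are positive and finite, since $k<m$. We claim that the supremum in (18) is asymptotic to

$$h^{-2k-1}\big[f^{(m+j)}(0)^2M_0+f^{(m+j)}(1)^2M_1\big].\tag{19}$$

For the lower bound, take $g(x)=h^{-1/2}[\varphi_0(x/h)+\varphi_1((1-x)/h)]$, where $\varphi_0$ and $\varphi_1$ have compact support in $[0,\infty)$. Let $h\to0$ and optimize over $\varphi_0$ and $\varphi_1$. Such functions are dense in $\mathcal W^{m,2}(0,\infty)$.

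For the upper bound, fix $\eta\in(0,1/2)$. Take smooth cutoffs $\chi_0$ and $\chi_1$ with values in $[0,1]$, where $\chi_t$ equals 1 near $t$ and is supported within $\eta$ of $t$. Leibniz's rule and (1) give

$$\|\chi_0g\|_\lambda^2+\|\chi_1g\|_\lambda^2\le(1+O(h))\|g\|_\lambda^2.$$

Rescaling gives $g^{(k)}(t)^2\le(1+\epsilon_\eta)h^{-2k-1}M_t\|\chi_tg\|_\lambda^2$, where $\epsilon_\eta\to0$ as $\eta\to0$ by continuity of $G'$. Apply the Cauchy–Schwarz inequality to the two boundary terms, and let $h\to0$ and then $\eta\to0$. This proves (19).

Thus $\Psi\sim c\lambda^p$, with $p=2-(2k+1)s=1+(2j+1)s$.

In the remaining case, integration by parts gives $|(f,g)_m|\le C\|g\|_G$, so $\Psi\le C\lambda^2$. The function $\Psi/\lambda^2=\sum\vartheta_i^2\zeta_i^2/(1+\lambda\zeta_i)$ increases as $\lambda\downarrow0$. Hence $\Psi\sim c\lambda^p$ with $p=2$.

In both cases $\Psi$ is convex, so $p(\lambda)=\lambda\Psi'/\Psi$ lies between the quotients

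$$\frac{\Psi(z\lambda)-\Psi(\lambda)}{(z-1)\Psi(\lambda)}$$

for $z<1$ and for $z>1$. Letting $\lambda\to0$ and then $z\to1$ gives $p(\lambda)\to p$. The assertions about RGCV now follow from theorem 2. ∎
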